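# Light Edge Flipping Protects Large Clusters in Every Detour-Invariant Graph Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Flipping each vertex pair of a graph with small probability does not produce a differentially private graph, but some algorithms have private output when run on the result. Cohen-Addad et al. proved this for degree queries that read each pair at most once. We prove it for algorithms that may read the whole perturbed graph any number of times.

An algorithm on integer-weighted graphs whose output includes a clustering is *detour-invariant* if its output survives two local edits: adding an edge inside a cluster, and rerouting an edge through the cluster of one of its endpoints. This class contains exact minimization of monotone objectives built from cuts or metrics. It is closed under adaptive composition, which intersects the clusters.

Let $\delta=n^{-c}$ for a constant $c\ge1$, and let $1/\log n\le\varepsilon\le1$. We show that flipping probability
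$$O\!\left(\frac{\log^3 n}{\varepsilon^2\,\ell\,(\log\log n)^2}\right)$$
makes every such algorithm satisfy the $(\varepsilon,\delta)$-privacy inequality, on every $n$-vertex input, for all outputs that leave an endpoint of the changed edge in a cluster of size at least $\ell$. A simple release rule turns this into full edge differential privacy. The rate is optimal for the class, up to a constant factor, when $\ell=\lfloor n^\alpha\rfloor$ for fixed $0<\alpha\le1/8$. Under a third axiom, satisfied by adaptive sequences of exact cut minimizations, probability $O(\log n/(\varepsilon^2\ell))$ suffices.

## 1 Introduction

The simplest way to analyze a graph privately is to flip each vertex pair at random and give the result to an existing algorithm. For the flipped graph itself to be private with constant $\varepsilon$, a constant fraction of all pairs must be flipped. This destroys the structure of a sparse graph.

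Cohen-Addad, Epasto, Kaplan, Komlós and Lattanzi [1] proposed to flip far fewer pairs, keep the resulting *semi-private* graph secret, and publish only the algorithm's output. They showed that flipping probability $O(\log(1/\delta)/(\varepsilon^2\ell))$ suffices for *adaptive disjoint-star algorithms*. These count edges from a vertex to a set of at least $\ell$ vertices and never read a pair twice. They applied this to community detection, and asked which other classical algorithms the scheme can make private.

The main obstacle is the reuse of edges. An exact solver compares exponentially many overlapping cuts, and a recursive method returns to the same edges at every level. Composition theorems do not apply, because the noise is never refreshed. Reuse can be fatal: two degree queries to sets that differ in one vertex reveal a pair of the flipped graph.

We replace the restriction on how the graph is accessed by a property of the output. Suppose that the output includes a partition of the vertices into *cells*. We call the algorithm *detour-invariant* if, whenever $w$ and $w'$ share a cell, the output does not change when we

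1. add an edge $ww'$, or
2. replace an edge $uw$ by the two edges $uw'$ and $w'w$.

Both conditions are required on all integer edge weightings, including negative ones. They hold for exact solvers of minimum bisection, correlation clustering, sparsest cut, ratio cut, metric labeling and total-variation denoising, and for relaxations whose solutions are metrics. They also hold for any adaptive sequence of such computations on one graph, even when it reports the exact cut values. The cells are then the groups of vertices that no step has separated.

**Theorem 1** (Informal version of Theorems 7, 8, 9 and 17). *Let $0<\varepsilon\le1$ and $L=\frac{\log n}{\log\log n}+\log\frac1\varepsilon$.*

*(a) With flipping probability $O\big(L^2\log(n/\delta)/(\varepsilon^2\ell)\big)$, every detour-invariant algorithm satisfies the $(\varepsilon,\delta)$-privacy inequality for a pair $uv$ on all outputs in which $u$ or $v$ lies in a cell of size at least $\ell$. This holds for every input graph. Releasing only outputs with large cells, with random stopping, is $(\varepsilon,\delta)$-differentially private.*

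*(b) The rate for the inequality in (a) is optimal for the class, up to a constant factor, when $\ell=\lfloor n^\alpha\rfloor$ with fixed $0<\alpha\le1/8$, $\varepsilon\ge1/\log n$, and $\delta=n^{-c}$ with fixed $c\ge1$.*

*(c) The factor $L^2$ can be dropped for algorithms that are also transitive (Definition 3), such as adaptive sequences of exact cut minimizations.*

The noise depends on how finely the output separates the vertices, and not on the number of queries. For example, recursive minimum bisection down to blocks of size at least $\ell$ can release its whole hierarchy and the exact number of perturbed edges between any two distinct blocks. For $\delta\le1/n$, it needs the same noise, up to a constant, that [1] uses for one degree query.

These are privacy theorems for unmodified algorithms, and we do not claim better error bounds for any particular problem. Approximate solvers and spectral methods are in general not detour-invariant. Our class is incomparable with that of [1], since many disjoint stars can together separate all vertices.

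**Technical overview.** The noise must imitate the deletion of a given pair inside a large cell. By repeated detours, adding a path between its endpoints compensates for the deletion. There are three difficulties.

First, the cell is chosen after seeing the noise, so a vertex might have an atypical number of flips into it. In Section 4.1 we swap the noise of two vertices in the same cell. Detour invariance forces all swapped graphs that keep these vertices together to have the same output. This controls the degrees inside a constant fraction of the cell, which we call its *hub*.

Second, a short path between two given vertices is very unlikely in sparse noise. In Section 4.2 we add a random path of length about $L$, long enough for a random walk on the noise to mix. Each edge of the path costs a little privacy, which explains the factor $L^2$.

Third, the changed pair need not lie in the hub, and one endpoint may be outside the cell. In Section 4.3 we slide edges between that pair and the hub, one at a time. This gives both a tail bound for the relevant degree and the privacy inequality.

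Section 5 avoids long paths for transitive algorithms. Section 6 builds an algorithm for which one edge is worth $\Omega(L)$ others, so the cost of the paths is unavoidable in general.

**Additional related work.** Dalirrooyfard, Mitrović and Nevmyvaka [2] made minimum $s$–$t$ cut private by adding randomly weighted edges at the terminals. The shifting mechanism of Chandra, Dinitz, Fan and Zou [3] generalizes this. It adds Laplace noise on a problem-specific set of pairs, and absorbs an input change by a correction determined by the output. The idea of absorbing a change into the noise comes from this line of work. Here the noise is sparse, binary and the same for all problems, and the correction depends on the noise itself.

A single count of lightly flipped bits is analyzed in the shuffle model [4]. Li, Qardaji and Su [5] and Gehrke, Hay, Lui and Pass [6] showed that hiding in a crowd implies differential privacy after sampling. They require data-independent groups, or that members of a crowd be interchangeable without visibly affecting the output. Our cells depend on the data, and exchanging two members' edges can change the output. Our first axiom is one half of Kleinberg's consistency axiom [7], restated for graphs. For purpose-built private algorithms, see [8] on synthetic graphs for cuts and [9] on community detection.

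## 2 Preliminaries

Let $V$ be a set of $n\ge16$ vertices. Logarithms are natural. A ***weighting*** $H$ assigns an integer $H_f$, possibly negative, to each unordered pair $f$ of distinct vertices. A graph is a $0/1$ weighting, and $\mathbf 1_f$ is the graph whose only edge is $f$. For a pseudometric $\rho$ on $V$, let $\langle H,\rho\rangle=\sum_fH_f\rho(f)$. A partition defines the pseudometric that is $1$ across parts and $0$ within them, and then $\langle H,\rho\rangle$ is its cut value.

The ***edge-flipping mechanism*** $\mathbb M_{p_f}(G)$ toggles each pair of the graph $G$ independently with probability $p_f\le1/2$. A mechanism $\mathcal M$ is ***$(\varepsilon,\delta)$-differentially private (DP)*** if $\Pr[\mathcal M(G)\in X]\le e^\varepsilon\Pr[\mathcal M(G')\in X]+\delta$ for all sets $X$ and all graphs $G,G'$ that differ in one pair. Throughout, $0<\varepsilon\le1$, $0<\delta<1$ and $1\le\ell\le n$.

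We use the inequalities of Hoeffding and Bernstein, and the following converse of the expander mixing lemma.

**Lemma 2** (Bilu and Linial [10, Lemma 3.3]). *Let $E$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $d$. Let $0<a\le d$, and suppose that $|\mathbf 1_S^\top E\,\mathbf 1_T|\le a\sqrt{|S||T|}$ for all disjoint index sets $S,T$. Then the spectral norm of $E$ is $O(a(1+\log(d/a)))$.*

## 3 Detour-invariant algorithms

An algorithm is a map $\mathcal A$ from weightings to outputs. Each output includes a partition of $V$ into ***cells***, and may include any other information. The failure symbol $\bot$ has singleton cells. A randomized algorithm is covered if the definitions hold for each fixing of its coins.

**Definition 3.** $\mathcal A$ is ***detour-invariant*** if the following hold whenever $w\ne w'$ lie in one cell of $\mathcal A(H)$:

* **(D1)** $\mathcal A(H+\mathbf 1_{ww'})=\mathcal A(H)$.
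* **(D2)** $\mathcal A(H-\mathbf 1_{uw}+\mathbf 1_{uw'}+\mathbf 1_{ww'})=\mathcal A(H)$ for every $u\in V\setminus\{w,w'\}$.

It is ***transitive*** if, in addition, for all $H$, all outputs $x$, and all distinct $w,w',w''$ in one cell of $x$:

* **(D3)** If $\mathcal A(H-\mathbf 1_{ww'})=\mathcal A(H-\mathbf 1_{w'w''})=x$, then $\mathcal A(H-\mathbf 1_{ww''})=x$.

The algorithm is only ever run on graphs, but negative weights cannot be dropped from the definition. Consider the algorithm that makes the non-neighbors of a fixed vertex one cell, and all other cells singletons. It satisfies (D1) and (D2) as long as all weights stay nonnegative, yet it reveals the neighborhood of that vertex.

### 3.1 Examples and adaptivity

A ***metric minimization*** is given by a totally ordered set of candidates $y$. Each has pseudometrics $\rho_{y,1},\dots,\rho_{y,r}$ and a function $\Psi_y$ that is nondecreasing in each argument. On input $H$, it returns the first $y$ that minimizes
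$$\Psi_y\big(\langle H,\rho_{y,1}\rangle,\dots,\langle H,\rho_{y,r}\rangle\big),$$
together with these $r$ values. It returns $\bot$ if there is no first minimizer. Two vertices share a cell if they are at distance zero in every $\rho_{y,i}$. A ***cut minimization*** is the case where $r=1$ and each pseudometric comes from a partition.

**Lemma 4.** *Every metric minimization is detour-invariant. It is transitive if $r=1$ and every pseudometric satisfies the ultrametric inequality. In particular, cut minimizations are transitive.*

*Proof.* The edit in (D1) changes $\langle H,\rho\rangle$ by $\rho(ww')\ge0$. The edit in (D2) changes it by $\rho(uw')+\rho(ww')-\rho(uw)\ge0$. Both changes vanish if $\rho(ww')=0$. So the winner keeps its values, and no other candidate becomes cheaper.

For (D3), the winner has the same value on all three weightings. Every other candidate has $\rho(ww'')\le\max(\rho(ww'),\rho(w'w''))$. Its cost on $H-\mathbf 1_{ww''}$ is therefore at least its cost on one of the other two weightings, where it lost. ∎

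Cut minimizations include balanced partitioning, correlation clustering, and sparsest cut with objective $\mathrm{cut}(S)/(|S||V\setminus S|)$. With a single candidate, a cut minimization is an exact cut query, and three such queries count the edges between two disjoint sets.

General metric minimizations include ratio cut, min–max partitioning, metric labeling, and the total-variation objective $\sum_v\phi_v(y_v)+\sum_{uv}H_{uv}\|y_u-y_v\|$. They also include linear and semidefinite cut-minimization relaxations with triangle inequalities.

No objective is needed, however. By the first paragraph of the proof, listing all cuts of value below $k$ is detour-invariant. The cells are the $k$-edge-connectivity classes.

**Lemma 5.** *Run finitely many detour-invariant algorithms on the same weighting, choosing each one, and the time to stop, from the earlier outputs. Return all outputs, with the common refinement of their partitions as cells. The resulting algorithm is detour-invariant. It is transitive if every step is.*

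*Proof.* Vertices in one final cell share a cell at every step. By induction on the steps, the weighting in the conclusion of (D1), (D2) or (D3) leads to the same choice of algorithm and the same output. ∎

### 3.2 Framework for private graph algorithms

**Definition 6.** $\mathcal A$ ***$(\varepsilon,\delta)$-protects $\ell$-cells at rate $p_f$*** if
$$\Pr[\mathcal A(\mathbb M_{p_f}(G))\in X]\le e^\varepsilon\Pr[\mathcal A(\mathbb M_{p_f}(G'))\in X]+\delta$$
whenever the graphs $G,G'$ differ in one pair $uv$, and every output in $X$ places $u$ or $v$ in a cell of size at least $\ell$.

There is an absolute constant $c_1$ for which the following two theorems hold.

**Theorem 7.** *Let $L=\frac{\log n}{\log\log n}+\log\frac1\varepsilon$. Every detour-invariant algorithm $(\varepsilon,\delta)$-protects $\ell$-cells at every rate*
$$p_f\ge\min\left(\frac{c_1L^2\log(n/\delta)}{\varepsilon^2\ell},\ \frac12\right).$$

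**Theorem 8.** *Every transitive detour-invariant algorithm $(\varepsilon,\delta)$-protects $\ell$-cells at every rate*
$$p_f\ge\min\left(\frac{c_1\log(n/\delta)}{\varepsilon^2\ell},\ \frac12\right).$$

Call an output ***releasable*** if at most one vertex lies in a cell of size below $\ell$. If every output is releasable, as for recursive bisection, then Definition 6 is exactly differential privacy. Otherwise we use random stopping, following Liu and Talwar [11].

> **Algorithm 1:** $\mathrm{FlipAndRelease}(G,\mathcal A,\ell,p_f,\beta)$
>
> 1. With probability $\beta$, stop and report failure.
> 2. Draw a fresh $H\leftarrow\mathbb M_{p_f}(G)$ and compute $x\leftarrow\mathcal A(H)$.
> 3. If $x$ is releasable, return $x$. Otherwise go to step 1.

**Theorem 9.** *Let $0<\beta<1$. If $\mathcal A$ $(\varepsilon/2,\beta\delta/3)$-protects $\ell$-cells at rate $p_f$, then Algorithm 1 is $(\varepsilon,\delta)$-DP. It makes at most $1/\beta$ calls to $\mathcal A$ in expectation.*

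*Proof.* Let $\mu$ give mass $\beta$ to failure and mass $(1-\beta)\Pr[\mathcal A(H)=x]$ to each releasable $x$. The output has law $\mu/|\mu|$, where the total mass $|\mu|$ is at least $\beta$. Define $\mu'$ in the same way for a neighboring graph. Then $\mu(X)\le e^{\varepsilon/2}\mu'(X)+\beta\delta/3$ for all $X$, and symmetrically. In particular $|\mu'|/|\mu|\le e^{\varepsilon/2}+\delta/3$. Hence
$$\frac{\mu(X)}{|\mu|}\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac\delta3\Big)\frac{\mu'(X)}{|\mu'|}+\frac\delta3\le e^{\varepsilon}\frac{\mu'(X)}{|\mu'|}+\delta .$$
Step 1 gives the bound on the number of calls. ∎

Recovery guarantees transfer as in [1]. Let $G$ have independent edges with probabilities $P_f$, and planted blocks of size at least $\ell$. Then $H$ has independent edges with probabilities $p_f+(1-2p_f)P_f$. If $\mathcal A$ returns the blocks as its cells with probability $1-\xi$ in this shifted model, then Algorithm 1 returns them after one call with probability at least $1-\xi-\beta$.

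## 4 Privacy of detour-invariant algorithms

Write $p=p_f$. At $p=1/2$ the flipped graph is independent of the input, so assume $p<1/2$. For a large absolute constant $K$, put
$$\Lambda=K\log(n/\delta),\qquad \eta=\sqrt{\Lambda/(p\ell)} .$$
A quantity is ***negligible*** if it is at most $n^{O(1)}e^{-\Lambda}$. All implied constants are absolute and independent of $K$. We choose $c_1$ after $K$, so we may assume that $\eta$ is below any fixed constant. Since $1/(p\ell)\le\eta^2$, we may also assume that $\ell$ is above any fixed constant.

We will condition on all pairs at a vertex, so we work in a slightly larger setting. Let $G$ be a graph on a subset $V_0\subseteq V$, let $W$ be any fixed weighting on $V$, and let
$$H=W+Y,\qquad Y=\mathbb M_p(G),$$
where only pairs inside $V_0$ are flipped. The ***type*** of such a pair $f$ is $G_f\in\{0,1\}$. We write $\pi_f=\mathbb E\,Y_f$, which is $\pi_0=p$ for type $0$ and $\pi_1=1-p$ for type $1$. A ***crowd*** of an output is the intersection of a cell with $V_0$, provided that it has at least $\ell/2$ vertices.

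For two output distributions, write $\mu\preceq_\theta\mu'$ ***on*** $X$ if
$$\sum_{x\in X}\max\big(0,\ (1-\theta)\mu(x)-\mu'(x)\big)$$
is negligible. This relation is preserved by taking the same mixture on both sides. A pair $f$ is ***$\theta$-removable on $X$ for $G$*** if, for every $W$,
$$\mathrm{law}\big(\mathcal A(H)\big)\preceq_\theta\mathrm{law}\big(\mathcal A(H-\mathbf 1_f)\big)\quad\text{on }X .$$

### 4.1 Degrees inside a crowd

**Lemma 10.** *Except with negligible probability, for all $S,T\subseteq V_0$, both types $b$, and all $s\ge\max(|S|,|T|,\ell/2)$,*
$$\Big|\sum_{\substack{(v,z)\in S\times T\\ v\ne z,\ G_{vz}=b}}(Y_{vz}-\pi_b)\Big|\le6\eta ps\,(|S|+|T|).$$

*Proof.* It suffices to take the smallest allowed $s$. Let $r=|S|+|T|\ge1$. Each unordered pair has coefficient at most $2$, so the variance is at most $2p|S||T|\le psr$. By Bernstein's inequality, the failure probability is at most $2\exp(-9\eta^2psr)\le2e^{-4\Lambda r}$. For each $r$ there are at most $(2n)^r$ choices of $(S,T)$, and a union bound finishes the proof. ∎

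Lemma 10 says nothing useful about the degree of one vertex into a crowd. We control such degrees on a subset of the crowd. Let $C\subseteq V_0$ have size $s\ge\ell/2$. Type $b$ is ***common*** at $w\in C$ if at least $s/100$ pairs from $w$ to $C$ have type $b$.

**Lemma 11.** *There are a set $U\subseteq C$ with $|U|\ge s/100$ and a graph $\Gamma$ on $U$ with minimum degree at least $0.9|U|$, such that the type of each edge of $\Gamma$ is common at both endpoints. The graph $\Gamma$ consists of all pairs in $U$, or of all pairs in $U$ of one type.*

*Proof.* If at least $s/100$ vertices have both types common, let $U$ be these vertices and let $\Gamma$ be complete.

Otherwise let $C_b$ be the set of vertices at which only $b$ is common. If $|C_0|$ and $|C_1|$ were both at least $s/50$, each type would account for fewer than half of the pairs between $C_0$ and $C_1$, which is impossible. So some $C_b$ has at least $0.97s$ vertices. Take $U=C_b$, and let $\Gamma$ be its pairs of type $b$. Every degree is at least $|U|-1-s/100\ge0.9|U|$. ∎

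We call $U=U(C)$ the ***hub*** of $C$. Both $U$ and $\Gamma$ depend only on the subgraph of $G$ induced by $C$.

**Lemma 12.** *Except with negligible probability, the following holds for every crowd $C$ of $\mathcal A(H)$, every $u\in U(C)$ and both types $b$. If $s=|C|$ and $T$ is the set of $\Gamma$-neighbors $w$ of $u$ with $G_{uw}=b$, then*
$$\Big|\sum_{w\in T}(Y_{uw}-\pi_b)\Big|=O(\eta ps).$$

*Proof.* Let $\Delta_f$ indicate that $f$ was flipped. We must show that $\sum_{w\in T}\Delta_{uw}=p|T|\pm O(\eta ps)$.

For $o\in C\setminus\{u\}$, let $T_o=\{w\in T\setminus\{o\}:G_{ow}=b\}$. Each $w\in T$ lies in some number $n_w\ge s/200$ of these sets. Put $a_w=s/n_w\le200$ and
$$Z'_o=\sum_{w\in T_o}a_w\Delta_{uw},\qquad Z_o=\sum_{w\in T_o}a_w\Delta_{ow}.$$
Then $\sum_oZ'_o=s\sum_{w\in T}\Delta_{uw}$. Applying Lemma 10 to $C\setminus\{u\}$ and the level sets $\{w\in T:a_w>y\}$, and integrating over $y\in[0,200]$, gives
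$$\sum_oZ_o=ps|T|\pm O(\eta ps^2).\tag{1}$$

It remains to compare $Z'_o$ with $Z_o$. Fix distinct $u,o\in V_0$ and a type $b$ in advance. For every other $w\in V_0$ with $G_{uw}=G_{ow}$, reveal only the sum $Y_{uw}+Y_{ow}$. Reveal all remaining entries of $Y$. Where a revealed sum is $1$, an independent fair coin decides which of the two pairs is present.

Let $H_1,H_2$ be consistent with the revealed data, and suppose that both outputs place $u$ and $o$ in one cell. If they differ in $r$ coins, then $r$ applications of (D2) give $\mathcal A(H_2+r\mathbf 1_{uo})=\mathcal A(H_1)$. By (D1), the left side also equals $\mathcal A(H_2)$. So the revealed data allow at most one output that places $u$ and $o$ together.

If there is such an output, and $u$ is in the hub of its crowd, define $T_o$ and the weights $a_w$ from it. They do not depend on the coins, and neither does $Z'_o+Z_o$. The difference $Z'_o-Z_o$ is a weighted sum of independent signs, whose squared weights add up to at most $200(Z'_o+Z_o)$. By Hoeffding's inequality, except with probability $2e^{-\Lambda}$,
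$$|Z'_o-Z_o|\le20\sqrt{\Lambda(Z'_o+Z_o)}\le10\eta\,(p\ell+Z'_o+Z_o).$$
This implies $|Z'_o-Z_o|=O(\eta)(ps+Z_o)$. Take a union bound over $(u,o,b)$, sum over $o$, and use (1). ∎

We call $Y$ ***good*** if the conclusions of Lemmas 10 and 12 hold.

### 4.2 Removing a pair inside the hub

Let
$$k_0=\Big\lceil\frac{2\log n}{\log(1/\eta)}\Big\rceil,\qquad\tau=4k_0+2\lceil\log(1/\eta)\rceil .$$
Under the hypothesis of Theorem 7, we have $\eta\le a\varepsilon/L$ with $a=\sqrt{K/c_1}$. Then $\log(1/\eta)\ge\frac12\log\log n$ and $\eta\log(1/\eta)\le a\varepsilon(2+\log(1/a))$. Therefore
$$\tau\eta=O\big(a\log(1/a)\big)\,\varepsilon,\tag{2}$$
which we can make an arbitrarily small constant multiple of $\varepsilon$.

**Lemma 13.** *Under the hypothesis of Theorem 7, for every $G$, every pair $ww'$ is $O(\tau\eta)$-removable on the set of outputs that have a crowd whose hub contains $w$ and $w'$.*

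*Proof.* Fix such an output $x$, with crowd $C$ of size $s$, hub $U$ and graph $\Gamma$. We identify $\Gamma$ with its adjacency matrix. Define two matrices on $U$ with zero diagonal by
$$\Xi^-_f(Y)=\Gamma_f\,\frac{1-Y_f}{1-\pi_f},\qquad\Xi^+_f(Y)=\Gamma_f\,\frac{Y_f}{\pi_f}.$$
Call a symmetric matrix $\Xi$ supported on $\Gamma$ ***$c$-regular*** if its entries lie in $[0,1/p]$, its row sums differ from those of $\Gamma$ by at most $c\eta s$, and $\|\Xi-\Gamma\|\le c\eta^{1/3}s$.

Suppose that $Y$ is good and $\mathcal A(W+Y)=x$. Then both matrices are $O(1)$-regular. Lemma 12 gives the row sums, and so the rows of $E=\Xi^\pm-\Gamma$ have $\ell_1$ norm $O(s)$. Thus $|\mathbf 1_S^\top E\mathbf 1_T|=O(s)\min(|S|,|T|)$. By Lemma 10, the same quantity is $O(\eta s)\max(|S|,|T|)$. The geometric mean of these bounds is $O(s\sqrt{\eta})\sqrt{|S||T|}$, and Lemma 2 gives $\|E\|=O(\eta^{1/3}s)$.

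Define a weighted count of paths by
$$\mathrm{path}(\Xi)=\sum_{z_0,\dots,z_\tau}\ \prod_{i=0}^{\tau-1}\frac{\Xi_{z_iz_{i+1}}}{\deg_\Gamma(z_i)},$$
where the sum is over simple paths in $\Gamma$ with $z_0=w$ and $z_\tau=w'$. Appendix A proves the following deterministic estimate.

**Claim 14.** *If $\Xi$ is $O(1)$-regular and $\tau\eta$ is small enough, then*
$$\mathrm{path}(\Xi)=(1\pm O(\tau\eta))\,\frac{\deg_\Gamma(w')}{\sum_z\deg_\Gamma(z)} .$$

Let $\gamma$ be one of these paths. The map $Y\mapsto Y+\gamma$ is a bijection from graphs with no edge of $\gamma$ to graphs containing $\gamma$, and
$$\Pr[Y]\prod_{f\in\gamma}\Xi^-_f(Y)=\Pr[Y+\gamma]\prod_{f\in\gamma}\Xi^+_f(Y+\gamma).\tag{3}$$
Let $Y$ be good, with output $x$ and no edge of $\gamma$. Applying (D2) $\tau-1$ times subdivides $ww'$ into $\gamma$, so
$$\mathcal A(W+Y+\gamma-\mathbf 1_{ww'})=x .$$
Adding $\gamma$ changes each row sum of $\Xi^+$ by at most $2/p=O(\eta^2s)$. The change has spectral norm at most $2/p$ as well. Hence $\Xi^+(Y+\gamma)$ is $c$-regular for an absolute constant $c$.

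Divide (3) by the degrees along $\gamma$, and sum over $\gamma$ and these $Y$. We obtain
$$\sum_{\substack{Y\text{ good}\\ \mathcal A(W+Y)=x}}\Pr[Y]\,\mathrm{path}(\Xi^-(Y))\ \le\sum_{\substack{Y':\ \Xi^+(Y')\ c\text{-regular}\\ \mathcal A(W+Y'-\mathbf 1_{ww'})=x}}\Pr[Y']\,\mathrm{path}(\Xi^+(Y')).$$
By Claim 14,
$$\Pr[\mathcal A(H-\mathbf 1_{ww'})=x]\ge(1-O(\tau\eta))\Pr[\mathcal A(H)=x,\ Y\text{ good}].$$
Summed over $x$, the mass lost by requiring $Y$ to be good is negligible. ∎

### 4.3 From the hub to every pair

The next lemma transfers removability from pairs inside a cell to a pair with one arbitrary endpoint. Its tail bound follows the principle that privacy prevents overfitting [12]. We write $G-u$ for the subgraph induced on $V_0\setminus\{u\}$.

**Lemma 15.** *Let $u,o\in V_0$ be distinct, and let $\theta\ge\eta$ be at most a small absolute constant. Let $X$ be a set of outputs. Suppose that each $x\in X$ comes with a set $S(x)\subseteq V_0\setminus\{u,o\}$ of at least $\ell/500$ vertices from the cell of $o$. Suppose that each pair $ow$ is $\theta$-removable on $\{x\in X:w\in S(x)\}$ for $G-u$.*

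*Let $q_j$ be the law of $\mathcal A(H)$ when $Y_{uo}$ is replaced by the integer $j$. Then, for all $W$ and $j$, we have $q_j\preceq_{O(\theta)}q_{j+1}$ and $q_j\preceq_{O(\theta)}q_{j-1}$ on $X$.*

*Proof.* Split $X$ in two according to the majority type $b$ of the pairs from $u$ to $S(x)$, and treat each part separately. Let $T(x)=\{w\in S(x):G_{uw}=b\}$ and $t=|T(x)|\ge\ell/1000$. Flipping a pair of type $b$ changes its weight by $\sigma=1-2b$.

Let $\nu$ be the set of $w\in V_0\setminus\{u,o\}$ for which $uw$ is flipped. Let $R_j(\nu,x)$ be the joint law of $\nu$ and the output when $Y_{uo}$ is replaced by $j$. Given $\nu$ and $j$, the weighting $H$ has the form $W'+\mathbb M_p(G-u)$, so the removability hypothesis applies to it.

*Sliding one edge.* If $w\in T(x)$ and $\mathcal A(H-\mathbf 1_{ow})=x$, then (D2) gives
$$\mathcal A(H+\mathbf 1_{uw}-\mathbf 1_{uo})=\mathcal A(H-\mathbf 1_{uw}+\mathbf 1_{uo})=x .$$
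So we may toggle $w$ in $\nu$ and compensate in $j$. Subtract from $R_j$ the removability errors for all $w$. This gives measures $0\le R^*_j\le R_j$ whose missing mass is at most a negligible $\kappa$, independent of $j$, such that for $x\in X$,
$$R_{j+\sigma}(\nu\setminus\{w\},x)\ge(1-\theta)\tfrac{1-p}{p}R^*_j(\nu,x)\qquad\text{if }w\in T(x)\cap\nu,$$
$$R_{j-\sigma}(\nu\cup\{w\},x)\ge(1-\theta)\tfrac{p}{1-p}R^*_j(\nu,x)\qquad\text{if }w\in T(x)\setminus\nu.$$
Let $R_j(z,x)$ be the sum of $R_j(\nu,x)$ over all $\nu$ with $|\nu\cap T(x)|=z$, and likewise for $R^*_j$. Summing over $\nu$ and $w$ yields
$$R_{j+\sigma}(z-1,x)\ge(1-\theta)\frac{(1-p)z}{p(t-z+1)}\,R^*_j(z,x),\tag{4}$$
$$R_{j-\sigma}(z+1,x)\ge(1-\theta)\frac{p(t-z)}{(1-p)(z+1)}\,R^*_j(z,x).\tag{5}$$

*Concentration of $z$.* For integers $r\ge0$, let
$$h(r)=\sup_jR_j\big[x\in X,\ z\ge(1+4\theta)pt+r\big].$$
When $z\ge(1+4\theta)pt+1$, the factor in (4) is at least $(1-\theta)(1+4\theta)\ge1+\theta$. Hence $h(r+1)\le h(r)/(1+\theta)+\kappa$, and so
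$$h(r)\le(1+\theta)^{-r}+r\kappa .$$
When $z\le(1-4\theta)pt-1$, the factor in (5) is at least $(1-\theta)/(1-4\theta)\ge1+\theta$. The same bound therefore holds for the event $z\le(1-4\theta)pt-r$.

Take $r=\lceil2\Lambda/\eta\rceil=\lceil2\eta p\ell\rceil$. This is at most $n$ and is $O(\theta pt)$. Both tails are then negligible. So on $X$, under every $R_j$, we have $z=(1\pm O(\theta))pt$ outside a set of negligible mass.

*Conclusion.* For these $z$, the factors in (4) and (5) are at least $1-O(\theta)$, because $p\le1/2$ and $1/(pt)=O(\eta^2)$. Summing each inequality over these $z$ proves the lemma. ∎

*Proof of Theorem 7.* Let $\theta=O(\tau\eta)$ be the parameter from Lemma 13, taken to be at least $\eta$. We apply Lemma 15 twice.

First take any graph $G$ on any $V_0$, and distinct $v,w\in V_0$. For an output $x$, let $C$ be the intersection of the cell of $v$ with $V_0\setminus\{v\}$. Let $X_{vw}$ be the set of outputs with $|C|\ge\ell/2$ and $w\in U(C)$. Apply Lemma 15 with $(u,o)=(v,w)$ and $S(x)=U(C)\setminus\{w\}$. Its hypothesis is Lemma 13 for $G-v$. Averaging the conclusion over $j=Y_{vw}$ shows that
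$$vw\text{ is }O(\theta)\text{-removable on }X_{vw}\text{ for }G.\tag{6}$$

Now let $V_0=V$ and $W=0$, and let $G,G'$ differ in the pair $uv$. Let $X_v$ be the set of outputs in which the cell of $v$ has at least $\ell$ vertices. Let $C$ be that cell with $u$ and $v$ removed. Apply Lemma 15 with $o=v$ and $S(x)=U(C)$. Its hypothesis is (6) for $G-u$. We get $q_0\preceq_{O(\theta)}q_1$ and $q_1\preceq_{O(\theta)}q_0$ on $X_v$.

The output laws on $G$ and $G'$ are $(1-p)q_0+pq_1$ and $(1-p)q_1+pq_0$, in some order. The same argument applies with $u$ and $v$ exchanged. So for every $X\subseteq X_u\cup X_v$,
$$(1-O(\theta))\Pr[\mathcal A(\mathbb M_p(G))\in X]\le\Pr[\mathcal A(\mathbb M_p(G'))\in X]+n^{O(1)}e^{-\Lambda}.$$
Choose $K$ so that the last term is at most $\delta/3$. Then use (2) to choose $c_1$ so that the factor on the left is at least $e^{-\varepsilon}$. ∎

## 5 Transitive algorithms

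The length $\tau$ entered the proof only through Lemma 13. For transitive algorithms we can replace that lemma.

**Lemma 16.** *Let $\mathcal A$ be transitive, and let $\eta$ be at most a small absolute constant. For every $G$, every pair $ww'$ is $O(\eta)$-removable on the set of outputs that have a crowd whose hub contains $w$ and $w'$.*

*Proof.* Write $\Pr_x$ and $\mathbb E_x$ for conditioning on $\mathcal A(H)=x$. By Markov's inequality, the outputs with $\Pr_x[Y\text{ is not good}]>n^{-2}$ have negligible total mass. Fix any other output $x$, and a crowd $C$ of size $s$. Graphs that are not good contribute at most $1\le\eta ps$ to each expected count below.

Say that distinct $z,z'\in C$ are ***glued*** if $\mathcal A(H-\mathbf 1_{zz'})=x$. By (D3), this divides $C$ into equivalence classes. By (D1), adding an edge inside $C$ keeps the output, glues the endpoints, and keeps all glued pairs glued.

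For a pair $f$ in $C$, adding $f$ is therefore a bijection from graphs with output $x$ and $Y_f=0$ to graphs with output $x$, $Y_f=1$ and $f$ glued. It multiplies probabilities by $\pi_f/(1-\pi_f)$. Rearranging gives
$$\Pr{}_x[Y_f=1,\ f\text{ is not glued}]=\frac{\mathbb E_xY_f-\pi_f}{1-\pi_f}.\tag{7}$$

*Most pairs are glued.* Fix a type $b$, and let $F$ be the random set of unglued pairs of type $b$ in $C$. Summing (7) and using Lemma 10 gives
$$\mathbb E_x\sum_{f\in F}Y_f=\frac{O(\eta ps^2)}{1-\pi_b}.$$
For good $Y$, Lemma 10 applied to $C$ and to each equivalence class gives $\pi_b|F|\le\sum_{f\in F}Y_f+O(\eta ps^2)$. Since $\pi_b(1-\pi_b)\ge p/2$, we conclude that $\mathbb E_x|F|=O(\eta s^2)$.

Let the ***core*** be the class with more than $s/2$ vertices, or the empty set if there is none. Let $Q$ be the number of vertices of $C$ outside it. Each such vertex lies in at least $s/2$ unglued pairs, so $\mathbb E_xQ=O(\eta s)$.

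*Each hub vertex is usually in the core.* Fix $u\in U(C)$, and let $\mathcal B$ be the event that $u$ is in the core. Let $T$ be the set of its $\Gamma$-neighbors of the majority type $b$, so that $t=|T|\ge s/300$. Put $Z=\sum_{z\in T}Y_{uz}$. By Lemma 12, $\mathbb E_x|Z-\pi_bt|=O(\eta ps)$.

Suppose that $b=0$. Adding an absent edge from $u$ to the core makes $\mathcal B$ hold. Hence
$$\mathbb E_x[Z\mathbf 1_{\mathcal B}]\ge\frac p{1-p}\,\mathbb E_x[t-Z-Q]\ge pt-O(\eta ps).$$
The left side is at most $pt\Pr_x[\mathcal B]+O(\eta ps)$. So $\Pr_x[\mathcal B]\ge1-O(\eta)$.

Suppose that $b=1$. Let $Z'$ count the $z\in T$ that have $Y_{uz}=1$ and are not glued to $u$. By (7), $\mathbb E_xZ'=O(\eta s)$. If $\mathcal B$ fails, then $Z\le Z'+Q$, and so
$$t/2\le\pi_1t\le|Z-\pi_1t|+Z'+Q .$$
Markov's inequality again gives $\Pr_x[\mathcal B]\ge1-O(\eta)$.

Thus two hub vertices are both in the core, and hence glued, with conditional probability $1-O(\eta)$. ∎

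*Proof of Theorem 8.* Repeat the proof of Theorem 7 with Lemma 16 in place of Lemma 13. Now $\theta=O(\eta)=O(\varepsilon\sqrt{K/c_1})$. ∎

## 6 A matching lower bound

We now show that the factor $L^2$ cannot be removed from Theorem 7. The number of edges in a cell, minus the distance between two of its vertices, never decreases under our two edits. Yet a direct edge between these two vertices increases it by $\Omega(L)$. We combine this with a maximum over many sets, whose upper tail is steep.

**Theorem 17.** *Fix $0<\alpha\le1/8$. There is $c_\alpha>0$ such that the following holds for all large $n$, with $\ell=\lfloor n^\alpha\rfloor$, $1/\log n\le\varepsilon\le1$ and $\delta\le1/n$. Some detour-invariant algorithm does not $(\varepsilon,\delta)$-protect $\ell$-cells at any rate*
$$p_f\le\frac{c_\alpha\log^3n}{\varepsilon^2\,\ell\,(\log\log n)^2}.$$

*Proof.* Put
$$D=\Big\lfloor\frac{\log\ell}{10\log\log n}\Big\rfloor,\qquad h=\frac{4\varepsilon}D,\qquad p=\frac{\log n}{64h^2\ell}.$$
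Then $p$ has the order stated in the theorem, and $2\le3p\ell\le\log^5n$.

It suffices to treat $p_f=p$. Indeed, flipping at rate $p$ equals a first round of flips followed by flipping at any given smaller rate. Applying the same first round to two neighboring graphs keeps them neighbors. So protection at a smaller rate implies protection at rate $p$.

Let $N=\binom\ell2-1$ and $t=\lceil(1+h)pN\rceil$. Let $F(k)=\Pr[\mathrm{Bin}(N,p)\ge k]$, $q=F(t)$ and $M=\lceil n^{-1/2}/q\rceil$. The ratio of the binomial probabilities at $k+1$ and $k$ is $\frac{(N-k)p}{(k+1)(1-p)}$. It is at most $1/(1+h)$ for $k\ge t$, and at least $1/2$ for $0\le k<t$. Therefore
$$F(t+D)\le e^{-2\varepsilon}q,\qquad F(t-r)\le3^rq\quad(r\ge0).\tag{8}$$

*The algorithm.* Fix two vertices $u,v$ and sets $C_1,\dots,C_M$ of size $\ell$ that contain both. We choose the sets below. Define
$$\Phi_i(H)=\min_\rho\Big(\sum_{f\subseteq C_i}H_f\rho(f)-\rho(uv)\Big),$$
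where $\rho$ ranges over metrics on $C_i$ with nonzero distances in $\{1,\dots,D\}$. The algorithm finds the first $i$ that maximizes the total weight inside $C_i$. If $\Phi_i(H)\ge t$, it outputs $i$, with $C_i$ as one cell and all other cells singletons. Otherwise it outputs $\bot$.

Choosing $i$ is a cut minimization over these partitions, so the edits in (D1) and (D2) preserve $i$. By nonnegativity and the triangle inequality, they do not decrease $\Phi_i$. The algorithm is therefore detour-invariant.

Let $G_0$ be the empty graph and $G_1=\mathbf 1_{uv}$. Let $X$ be the set of outputs other than $\bot$. Each of them places $v$ in a cell of size $\ell$. Let $S_i$ count the edges of the flipped graph inside $C_i$, other than $uv$. Each $S_i$ has law $\mathrm{Bin}(N,p)$, and their joint law is the same for both inputs.

*Choosing the sets.* Let $p'=t/N\le(1+2h)p$. Let $R_i$ be the likelihood ratio of $\mathrm{Bernoulli}(p')$ to $\mathrm{Bernoulli}(p)$ on the $N$ pairs counted by $S_i$. It increases with $S_i$. Since $t$ is a mode of $\mathrm{Bin}(N,p')$, its value at $S_i=t$ is at least $1/((N+1)q)$. Thus
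$$\mathbf 1[S_i\ge t]\le\ell^2qR_i .$$
Suppose that $C_i$ and $C_k$ share $j$ vertices besides $u$ and $v$. If $j=0$, then $S_i$ and $S_k$ are independent. Otherwise they count at most $j\ell$ common pairs, and
$$\mathbb E[R_iR_k]\le\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^{j\ell}\le\exp(8h^2p\ell j)=n^{j/8}.$$
Choose the sets independently and uniformly. An overlap of $j$ has probability at most $(2\ell^2/n)^j$. Averaged over this choice, for $i\ne k$,
$$\Pr[S_i\ge t,\ S_k\ge t]\le q^2\Big(1+\ell^4\sum_{j\ge1}\big(2\ell^2n^{-7/8}\big)^j\Big)\le2q^2 .$$
By Bonferroni's inequality, some fixed choice of the sets satisfies
$$\Pr[\max_iS_i\ge t]\ge Mq-M(M-1)q^2\ge(1-n^{-1/2})Mq .$$

*Input $G_1$.* With probability $1-p$, independently of all $S_i$, the edge $uv$ survives. Then $\Phi_i=S_i$ for all $i$. Hence
$$\Pr{}_{G_1}[X]\ge(1-p)(1-n^{-1/2})Mq .\tag{9}$$

*Input $G_0$.* Let $\rho$ be the shortest-path metric of the flipped graph induced on $C_i$, truncated at $D$. This choice shows that $\Phi_i\le S_i$ always, and that $\Phi_i\le S_i-D$ unless a path of length $r<D$ inside $C_i$ joins $u$ to $v$. There are at most $\ell^{r-1}$ possible paths of length $r$. Each is present together with the event $S_i\ge t$ with probability at most $p^rF(t-r)$. By (8),
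$$\Pr{}_{G_0}[X]\le Mq\Big(e^{-2\varepsilon}+\frac{(3p\ell)^D}{\ell}\Big)\le Mq\big(e^{-2\varepsilon}+\ell^{-1/2}\big).\tag{10}$$

Finally, $\delta\le n^{-1/2}Mq$. If the algorithm protected $\ell$-cells, then (9) and (10) would give $1-e^{-\varepsilon}\le n^{-\Omega(\alpha)}$. This is false for large $n$, because $\varepsilon\ge1/\log n$. ∎

## Conclusion and Future Work

Two local invariances allow an algorithm to reuse a lightly flipped graph without limit, provided that the released output keeps vertices in large cells. We determined the necessary flipping rate for this class, up to a constant, in the range of Theorem 17.

The lower bound uses a specially built algorithm and cells much smaller than $n$. It remains open whether the factor $L^2$ is needed when $\ell=\Omega(n)$, or for natural metric objectives. It is also open whether the rounded solution of a fractional relaxation, such as the Goemans–Williamson cut, is private under light flipping. Our theorems protect an edge in a relaxation only when the optimum itself places an endpoint in a large cell.

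## A Proof of Claim 14

Let $m=|U|=\Theta(s)$, and let $d_z$ be the row sums of $\Xi$. Then $d_z=(1\pm O(\eta))\deg_\Gamma(z)\in[0.8m,1.1m]$. Let $P(z,z')=\Xi_{zz'}/d_z$ be the random walk defined by $\Xi$. Up to a factor $1\pm O(\tau\eta)$, the quantity $\mathrm{path}(\Xi)$ is the probability that a $\tau$-step walk from $w$ is simple and ends at $w'$.

*Mixing.* Let $\mathsf D=\mathrm{diag}(d_z)$ and $S=\mathsf D^{-1/2}\Xi\,\mathsf D^{-1/2}$, so that $S^k(z,z')=P^k(z,z')\sqrt{d_z/d_{z'}}$. The symmetric matrix $S$ has eigenvalue $1$, with unit eigenvector $\psi_z=(d_z/\sum_yd_y)^{1/2}$.

Let $J$ be the all-ones matrix. The minimum degree of $\Gamma$ gives $\|J-\Gamma\|\le0.1m$, so $\|J-\Xi\|\le0.2m$. Thus $S$ is within $1/4$ of a rank-one matrix in spectral norm. All its other eigenvalues therefore have absolute value at most $1/4$.

Fix $z$ and let $f_k=S^ke_z$, where $e_z$ is the unit vector at $z$. Then $\|f_k\|_1=O(1)$, and the entries of $\mathsf D^{-1/2}\Gamma\,\mathsf D^{-1/2}$ are $O(1/m)$. Writing $\Xi=\Gamma+(\Xi-\Gamma)$ gives, for small $\eta$,
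$$\|f_{k+1}\|_2\le O(m^{-1/2})+\eta^{1/4}\|f_k\|_2 .$$
Since $\eta^{k_0/4}\le n^{-1/2}$, we get $\|S^{k_0}e_z\|_2=O(m^{-1/2})$ for every $z$. For $k\ge\tau/2$ and all $z,z'$, it follows that
$$|S^k(z,z')-\psi_z\psi_{z'}|\le4^{-(k-2k_0)}\,\|S^{k_0}e_z\|_2\,\|S^{k_0}e_{z'}\|_2=O(\eta/m).$$
Hence
$$P^k(z,z')=(1\pm O(\eta))\,\frac{\deg_\Gamma(z')}{\sum_y\deg_\Gamma(y)}=\Theta(1/m)\qquad(k\ge\tau/2).\tag{11}$$

*Repeated vertices.* Every entry of $P$ is $O(1/(pm))=O(\eta^2)$, and the same then holds for $P^k$ for all $k\ge1$. Fix $0\le i<j\le\tau$. The probability that the walk has $z_i=z_j$ and ends at $w'$ is at most
$$\max_zP^{j-i}(z,z)\cdot P^{\tau-(j-i)}(w,w').$$
If $j-i=\tau$, this is zero because $w\ne w'$. Otherwise both exponents are positive and one is at least $\tau/2$, so the product is $O(\eta^2/m)$. Walks that are not simple therefore contribute $O(\tau^2\eta^2/m)$ in total. Subtracting this from (11) with $k=\tau$ proves the claim. ∎
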